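\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\FR}{\textsc{Front-Runner}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lead}[1]{\xrightarrow{\;#1\;}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\intuition}[1]{\noindent\textit{Intuition. #1}\par\smallskip}

\title{Front-Runner: Stochastic Dominance over a Baseline\\ in Adversarial Bandits With and Without Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
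\maketitle

\begin{abstract}
We study adversarial bandits with delayed feedback in which a learner replaces a trusted randomized baseline. Known algorithms with $\sqrt T$ regret keep their \emph{expected} loss close to that of the baseline, which says little about their bad runs. We show that the entire distribution of the loss can be protected, with no additive fee. On every instance, the realized loss of our algorithm \FR{} can be coupled with that of the baseline so that, with probability $1-\eps$, it is \emph{no larger at any of the $T$ rounds}. Up to the error $\eps$, the learner is therefore at least as good for every tail probability, every budget schedule and every bounded monotone utility. Its regret is $\widetilde O(\sqrt{T/\delta}+\sqrt D)$, where $\delta$ is the smallest action probability of the baseline and $D$ is the unknown total delay. The dependence on $1/\eps$ is polylogarithmic, and the result covers contextual policies and time-varying baselines.

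The rate is optimal up to logarithmic factors. We prove that the guarantee forces regret $\Omega(\min\{T,\sqrt{T\log(1/\eps)/\delta}\})$ for every baseline, even with full information. We also prove that a comparison in distribution is essential: a learner that stays within a constant of the baseline's actual draws has linear regret.
\end{abstract}

\section{Introduction}

A learning algorithm is usually deployed in place of a policy that already works. Whoever approves the change wants the learner to compete with the best policy in hindsight, and also wants assurance that the change will do no harm. Both demands are harder to meet when outcomes are reported late.

Even-Dar et al.~\cite{evendar} showed that, with full information, $\widetilde O(\sqrt T)$ regret is compatible with constant regret to a fixed mixture of actions. M\"uller et al.~\cite{muller} obtained this under bandit feedback, for baselines that give every arm probability at least $\delta$. Hu, Cai and Vlatakis-Gkaragkounis~\cite{prudent} added arbitrary delays. Their \textsc{Prudent-Banker} comes with regret $\widetilde O(\sqrt{T/\delta}+\sqrt{D/\delta})$ and expected regret $O(\log D)$ to the baseline, and their stated aim is risk-averse behavior at no extra cost.

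A bound in expectation does not by itself serve a risk-averse operator. Take two arms with constant losses $0$ and $1$, and the uniform baseline, whose total loss is $T/2\pm O(\sqrt T)$. The rule that draws one arm at random and keeps it has zero expected regret to this baseline. It also loses $T$ in half of its runs. Operators care about different things: a quantile, the chance of exceeding a budget along the way, or a utility that they cannot write down. This suggests a stronger question.

\begin{center}
\textbf{\emph{Can a learner have optimal worst-case regret and be no worse than\\ the baseline for all of these operators at once?}}\quad$(\star)$
\end{center}

The classical way to say ``no worse for anyone who prefers smaller losses'' is first-order stochastic dominance, applied here to the whole path of cumulative losses. We have two goals.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
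\textbf{Goal \#1: Optimal regret.} Compete with the best policy in hindsight, for adversarial losses and unknown delays.

\smallskip
\textbf{Goal \#2: Never behind.} On every instance, admit a coupling with the baseline in which, with probability $1-\eps$, the learner's realized cumulative loss never exceeds the baseline's.
\end{minipage}}
\end{center}

\subsection{From Expectation to Dominance: Three Roadblocks}

\paragraph{A) A small deviation brings more noise than profit.}
Safe algorithms leave the baseline with a small probability $\alpha$ per round, and raise $\alpha$ as gains accumulate. The gains that pay for a rate $\alpha$ are of order $\alpha\sqrt{T/\delta}$. The rounds in which the learner deviates produce noise of order $\sqrt{\alpha T}$, which is much larger when $\alpha$ is small. Theorem~\ref{thm:causal} shows that no algorithm avoids this if it is compared with the baseline draw by draw. The extra noise must be absorbed by the baseline's own fluctuations in other rounds.

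\paragraph{B) Learning destroys independence.}
Strong approximation theorems rearrange noise across rounds in this way, at a logarithmic cost, for sums of independent variables. A learner's actions depend on its earlier luck. With delays they also depend on the order in which that luck is reported.

\paragraph{C) Nothing pays for the first deviation.}
The logarithmic cost of strong approximation does not shrink with $\alpha$. The learner starts with no lead, so it cannot afford even this cost, and it cannot earn a lead without deviating.

\subsection{Our Contributions}

We answer $(\star)$ affirmatively.

\begin{theorem}[Informal main result]
For every $\eps\ge T^{-O(1)}$, \FR{} meets both goals, with regret $\widetilde O(\sqrt{T/\delta}+\sqrt D)$. No algorithm that meets Goal \#2 with $\eps\le1/100$ has a better rate, up to logarithmic factors.
\end{theorem}

Under bandit feedback, $\sqrt{T/\delta}$ is already needed for safety in expectation~\cite{muller}. So the step from expectation to dominance costs only logarithmic factors. With full information the two notions separate: safety in expectation has no dependence on $\delta$, while dominance still costs $\sqrt{T/\delta}$. To our knowledge, these are the first results on stochastic dominance of a no-regret learner over a baseline.

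We keep the doubling of the deviation rate from~\cite{evendar,muller} and the restarts on a delay budget from~\cite{prudent}. We handle A with the strong approximation theorem of Sakhanenko~\cite{sakhanenko}, and B by learning only in rounds that follow the baseline. The main new idea handles C. The learner draws a lottery ticket, and at first only a tiny fraction of tickets may deviate. We prove that the lead earned by these tickets can be passed on to other tickets by re-pairing runs of the learner with runs of the baseline. The fraction that may deviate then grows geometrically until it reaches one.

\section{Preliminaries \& Problem Setup}

\paragraph{Basic Notation.}
There are $A\ge2$ arms and $T\ge2$ rounds. The simplex over $[A]=\{1,\dots,A\}$ is $\Delta_A$. The notation $\widetilde O$ hides powers of $\log(NT/\eps)$.

\paragraph{The Delayed Protocol.}
An \emph{instance} is fixed before play starts. It consists of losses $\ell_t\in[0,1]^A$, delays $d_t\in\{0,1,\dots\}$, and the advice $\pi^1_t,\dots,\pi_t^N\in\Delta_A$ of $N$ policies. In round $t$ the learner sees the advice and plays an arm $A_t$. It receives the pair $(t,\ell_t(A_t))$ at the end of round $t+d_t$. The total delay $D=\sum_td_t$ is unknown.

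The first policy is the \emph{baseline}, $x^c_t=\pi^1_t$. The multi-armed bandit of~\cite{prudent} is the case where $x_t^c=x^c$ is constant and the other $N-1=A$ policies are the arms.

\begin{assumption}[Randomized baseline]\label{ass}
For a known $\delta\in(0,1/A]$, we have $x_t^c(a)\ge\delta$ for all $t$ and $a$.
\end{assumption}

\paragraph{Performance Metrics.}
Run alone, the baseline plays independent arms $A_t^c\sim x_t^c$. Write
\[
L_n=\sum_{t\le n}\ell_t(A_t),\qquad L_n^c=\sum_{t\le n}\ell_t(A^c_t),\qquad \mathrm{Reg}_T=L_T-\min_{i\le N}\sum_{t\le T}\ip{\pi_t^i}{\ell_t}.
\]

\begin{definition}[Dominance]
An algorithm is \emph{$\eps$-dominant} if, for every instance, the processes $(L_n)$ and $(L_n^c)$ have a coupling with
\[
\PP\big(L_n\le L_n^c\ \text{ for all } n\le T\big)\ge1-\eps .
\]
\end{definition}

The coupling may depend on the instance. It certifies an ordering of two laws, and the learner never computes it.

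\paragraph{A Calculus of Leads.}
Let $\mu,\nu$ be finitely supported laws of loss sequences over the same set of rounds. We write
\[
\mu\lead{h,\;b,\;\gamma}\nu
\]
if there is a coupling $X\sim\mu$, $Y\sim\nu$ such that, with probability at least $1-\gamma$, every partial sum of $Y-X$ is at least $-h$ and the total is at least $b$. We call $h$ the \emph{dip}, $b$ the \emph{margin} and $\gamma$ the \emph{error}. Three rules follow by taking products, gluing and mixing couplings.
\begin{itemize}
\item \emph{Concatenation.} If $\mu\lead{h,b,\gamma}\nu$, and $\mu'\lead{h',b',\gamma'}\nu'$ on later rounds, then $\mu\otimes\mu'\lead{\max\{h,\,h'-b\},\;b+b',\;\gamma+\gamma'}\nu\otimes\nu'$.
\item \emph{Composition.} If $\mu\lead{h,b,\gamma}\nu\lead{h',b',\gamma'}\nu'$, then $\mu\lead{h+h',\;b+b',\;\gamma+\gamma'}\nu'$.
\item \emph{Mixing.} Relations with a common dip and margin can be averaged. Their errors average too.
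\end{itemize}

\paragraph{Strong Approximation.}
Apart from standard concentration inequalities, the upper bound uses one outside result. It is Sakhanenko's extension~\cite{sakhanenko} of the Koml\'os--Major--Tusn\'ady theorem~\cite{kmt}, as stated in~\cite[Theorem~1]{zaitsev}.

\begin{theorem}[Sakhanenko]\label{thm:kmt}
There is an absolute constant $c_*>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances $v_t$, and suppose $\E|\xi_t|^3e^{|\xi_t|/\tau}\le\tau v_t$ for all $t$. Then they can be coupled with independent standard Gaussians $Z_t$ so that
\[
\E\exp\Big(\frac{c_*}{\tau}\max_{k\le n}\Big|\sum_{t\le k}(\xi_t-\sqrt{v_t}\,Z_t)\Big|\Big)\le1+\frac1\tau\Big(\sum_tv_t\Big)^{1/2}.
\]
\end{theorem}

If $|\xi_t|\le1$, the hypothesis holds with $\tau=2$. We fix any constant $c_0\ge\max\{2,16/c_*\}$.

\section{The \FR{} Algorithm}

Time is divided into \emph{stages}, each with a delay budget $H$. A stage is divided into \emph{phases}. Set
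\[
\iota=\ln\frac{20T^3}{\eps},\qquad \beta=e^{-\iota},\qquad M=\Big\lceil\frac{\iota}{\ln(3/2)}\Big\rceil,\qquad p_j=(2/3)^{M-j}\quad(0\le j\le M).
\]
Thus $p_0\le\beta$ and $p_M=1$. A stage with budget $H$ uses
\[
\eta=\sqrt{\frac{\iota+\ln N}{H}},\qquad R=8c_0\sqrt{H(\iota^3+\ln N)},\qquad \alpha_*=2^{-J},\qquad u=\alpha_*R,
\]
where $J$ is the positive integer for which $c_0\iota\le u<2c_0\iota$.

\subsection{Algorithm Description}

\begin{algorithm}[ht]
\caption{\FR}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,\delta,\eps$. Set $H\gets T/\delta$ and open a stage at round $1$.
\State To \emph{open a stage} at $t$: compute $\eta,R,J$, draw $U\sim\mathrm{Unif}[0,1]$, set $k\gets1$, $s\gets t$.
\For{$t=1,\dots,T$}
\If{the sum of $\dd_r$ over the current stage, through $r=t$, exceeds $H$}
\State $H\gets2H$ and open a stage at $t$ \Comment{hard restart}
\EndIf
\State Compute $y_t$ from \eqref{eq:weights}
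\If{$k\le2M+J$} \Comment{guarded phase}
\State $q_t\gets x_t^c/2$; toss a fair coin $m_t\in\{0,1\}$
\State \textbf{if} $m_t=1$: play $A_t\sim x_t^c$ and set $O_t\gets A_t$ \Comment{audit round}
\State \textbf{if} $m_t=0$: play $A_t\sim(1-\alpha_k)x_t^c+\alpha_ky_t$ and set $O_t\gets\bot$ \Comment{trial round}
\Else \Comment{free phase}
\State $q_t\gets y_t$; play $A_t\sim y_t$ and set $O_t\gets A_t$
\EndIf
\State Receive the feedback due at round $t$ and compute $\widehat L_t^i$ from \eqref{eq:est}
\If{$k\le2M+J$ and $\widehat L_t^1-\min_i\widehat L_t^i>21R$}
\State $k\gets k+1$, $s\gets t+1$ \Comment{soft restart: the phase is \emph{completed}}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{1. Stages (Unknown $D$).}
Let $\dd_t$ be the number of rounds $r<t$ of the current stage with $r+d_r\ge t$. It is known at the start of round $t$. When the running sum of these counts would exceed $H$, the learner doubles $H$ and forgets everything, including pending feedback. The stages depend only on the delays.

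\paragraph{2. The Core Learner (Feedback Latency).}
Round $t$ has a \emph{recorded arm} $O_t$, which equals $a$ with probability $q_t(a)$. In a phase that began at round $s$, we run exponential weights with implicit exploration~\cite{auer,neu,gyorgy}:
\begin{gather}
\hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{O_t=a\}}{q_t(a)+\eta},\qquad
\widehat L_n^i=\sum_{t\ge s:\ t+d_t\le n}\ip{\pi_t^i}{\hat\ell_t},\label{eq:est}\\
w_t(i)=\frac{\exp(-\eta\widehat L^i_{t-1})}{\sum_j\exp(-\eta\widehat L^j_{t-1})},\qquad y_t=\sum_iw_t(i)\pi_t^i.\label{eq:weights}
\end{gather}
Losses seen in trial rounds are never used.

\paragraph{3. Lottery, Then Doubling (Safety).}
The deviation rates are
\[
\alpha_{2j+1}=\alpha_{2j+2}=\alpha_*\mathbf 1\{U\le p_j\}\quad(0\le j<M),\qquad\quad \alpha_{2M+1+i}=2^i\alpha_*\quad(0\le i\le J).
\]
The last phase, number $2M+J+1$, is the free phase and has rate $1$.

\begin{remark}[Why a lottery]
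Deviating at rate $\alpha_*$ with probability $p_j$ has the same mean as always deviating at rate $p_j\alpha_*$. The lottery concentrates the gain on a few tickets, where it is large enough to cover the error in Theorem~\ref{thm:kmt}. The other tickets follow the baseline exactly and incur no such error.
\end{remark}

\section{Main Results and Analysis}

\subsection{Proof Sketch: Earning a Lead and Sharing It}

\textbf{1. Freeze the learning.} Condition on the coins and the audit actions. The guarded phases and their suggestions $y_t$ become deterministic. For each ticket $U$, the trial losses are then independent.

\textbf{2. Turn a mean gain into a lead.} Deviating at rate $\alpha$ changes the standard deviation of a round's loss by at most $\alpha/\sqrt\delta$. We couple both players to the same Gaussian sequence. This reduces the noise between them from $\sqrt{\alpha T}$ to about $\alpha\sqrt{T/\delta}+\iota$, which the gain of a completed phase covers.

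\textbf{3. Share the lead.} A phase is completed only if the baseline is clearly suboptimal in it, and this forces the baseline's loss to have large variance. We can therefore split the baseline's runs into an unlucky third and the remaining two thirds. New tickets are paired with the unlucky runs, so they have a lead before they ever deviate. Old tickets take the other runs and give up part of what they have earned. Only the first tickets, of total mass $p_0\le\beta$, are unprotected.

\subsection{Our Algorithmic Guarantee}

\begin{theorem}[Dominance with near-optimal regret]\label{thm:main}
Let $\eps\in(0,1/T]$ and let Assumption~\ref{ass} hold. Then \FR{} is $\eps$-dominant. On every instance, both in expectation and with probability at least $1-\eps$,
\[
\mathrm{Reg}_T\le C\,\iota\sqrt{\Big(\frac T\delta+D\Big)\big(\iota^3+\ln N\big)},
\]
where $C$ is an absolute constant.
\end{theorem}

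\begin{corollary}[Every monotone criterion]\label{cor}
For every instance and every $f:\mathbb R^T\to[0,1]$ that is nondecreasing in each coordinate,
\[
\E f(L_1,\dots,L_T)\le\E f(L_1^c,\dots,L_T^c)+\eps .
\]
In particular, for every budget schedule $z_1,\dots,z_T\in\mathbb R\cup\{\infty\}$,
\[
\PP(\exists n:L_n>z_n)\le\PP(\exists n:L^c_n>z_n)+\eps .
\]
Also, $\mathrm{CVaR}_q(L_n)\le\mathrm{CVaR}_q(L_n^c)+\eps T/q$ for all $n$ and $q\in(0,1]$, where $\mathrm{CVaR}_q$ is the mean of the worst $q$-fraction of outcomes.
\end{corollary}

\begin{proof}
Let $F$ be the event on which the coupling fails. Then $f(L)\le f(L^c)+\mathbf 1_F$ and $L_n\le L^c_n+T\mathbf 1_F$. For the last claim, use that $\mathrm{CVaR}_q$ is monotone and subadditive.
\end{proof}

\paragraph{Reading the bound.}
The case $q=1$ gives expected regret at most $\eps T\le1$ to the baseline, so Theorem~\ref{thm:main} contains the guarantees sought in~\cite{muller,prudent}. Averaging extends Corollary~\ref{cor} to any random instance that does not react to the player's actions. The delay term carries no factor $\delta^{-1/2}$. This is consistent with the $\Omega(\sqrt{D/\delta})$ lower bound of~\cite{prudent}, which is established for unit delays, where $D=T$.

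\subsection{Key Lemmas}

The proofs of these lemmas and of Theorem~\ref{thm:main} are in Appendix~\ref{app:proofs}.

\begin{lemma}[Delay budget]\label{lem:stage}
There are at most $T$ stages, and their budgets satisfy $\sum\sqrt H\le4\sqrt{T/\delta+2D}$. Within a stage, $\sum_t\dd_t\le H$ and $\dd_t+1\le3\sqrt H$.
\end{lemma}

Fix a stage. Draw in advance, for each of its rounds, the coin $m_t$ and an independent arm $B_t\sim x_t^c$, to be played if $t$ is an audit round. Call this array $\mathcal G$. Put $g_t=\ip{x_t^c-y_t}{\ell_t}$.

\begin{lemma}[Estimates on an interval]\label{lem:est}
Fix an interval $[s,n]$ in the stage. Run \eqref{eq:est}--\eqref{eq:weights} from round $s$, in guarded or free mode, ignoring the soft restart.
\begin{enumerate}
\item[(a)] In either mode, with probability at least $1-3\beta$, $\ \sum_{t=s}^n\ip{y_t-\pi_t^i}{\ell_t}\le R$ for all $i$.
\item[(b)] In guarded mode, with probability at least $1-2\beta$, $\ \big|\widehat L_n^1-\widehat L^i_n-\sum_{t=s}^n\ip{x_t^c-\pi^i_t}{\ell_t}\big|\le R$ for all $i$.
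\item[(c)] In guarded mode, with probability at least $1-\beta$, $\ \sum_{t=s}^n(1-2m_t)g_t\ge-R$.
\end{enumerate}
\end{lemma}

\begin{remark}
In guarded mode these events depend only on $\mathcal G$. Call $\mathcal G$ \emph{good} if they hold for all intervals of the stage. This has probability at least $1-6T^2\beta$, and it covers the random intervals that the algorithm selects.
\end{remark}

\begin{lemma}[One phase]\label{lem:phase}
Fix a good $\mathcal G$, a guarded phase, and $\alpha\in[\alpha_*,1]$. Let $Q$ and $P$ be the laws of the losses in the trial rounds of the phase, when arms are drawn independently from $(1-\alpha)x_t^c+\alpha y_t$ and from $x_t^c$ respectively. Then
\[
Q\lead{2\alpha R,\;-2\alpha R,\;3\beta}P .
\]
If the phase is completed, the margin improves to $8\alpha R$, and the total loss under $P$ has variance at least $81\delta R^2/T$.
\end{lemma}

\begin{lemma}[Sharing a lead]\label{lem:share}
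Let $b\ge4\iota$. Let $P$ be the law of independent, finitely supported variables in $[0,1]$ whose sum has variance $V\ge256b^2\iota$. Then there are laws $P^+$ and $P^-$ with
\[
P=\tfrac13P^++\tfrac23P^-,\qquad P\lead{0,\;b,\;3\beta}P^+,\qquad P\lead{4b,\;-4b,\;0}P^-.
\]
\end{lemma}

\begin{remark}
The dip in the middle relation is exactly zero, and so the final guarantee needs no additive fee. A player who follows the baseline is never behind $P^+$ and finishes $b$ ahead of it. Being compared with $P^-$ in place of $P$ costs at most $4b$.
\end{remark}

\begin{lemma}[Lottery induction]\label{lem:lottery}
Fix a good $\mathcal G$ for which phases $1,\dots,2j$ are completed, where $0\le j\le M$. Let $\mu_j$ be the law of the learner's losses in the trial rounds of these phases, given $\mathcal G$ and $U\le p_j$. Let $P_j$ be the law of independent baseline losses in the same rounds. Then
\[
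\mu_j\lead{0,\;2u,\;\gamma_j}P_j,\qquad\gamma_j=(2/3)^j+15\beta .
\]
\end{lemma}

\subsection{Lower Bound: The Price of Dominance}

Both lower bounds concern the multi-armed bandit with an arbitrary fixed baseline $x^c$, whose smallest entry is $\delta\ge0$. They hold without delays and with \emph{full information}, meaning that all of $\ell_t$ is revealed after round $t$. Below, $c>0$ is an absolute constant and $1/0=\infty$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Dominance costs $\sqrt{T/\delta}$ under any feedback]\label{thm:lower}
Let $\eps\in[0,1/100]$. Every $\eps$-dominant algorithm has, on some loss sequence,
\[
\E\,\mathrm{Reg}_T\ge c\min\Big\{T,\ \sqrt{T\ln(1/\eps)/\delta}\Big\}.
\]
\end{theorem}

Thus neither the error $\eps$ nor Assumption~\ref{ass} can be dropped: $\eps=0$ or $\delta=0$ forces linear regret. The next result shows that the coupling cannot be produced online.

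\begin{theorem}[No comparison draw by draw]\label{thm:causal}
Suppose the learner may see the baseline's draw $A^c_t$ before choosing $A_t$. Let $b\ge0$. If $\PP(\exists n:L_n>L_n^c+b)\le1/4$ on every loss sequence, then $\E\,\mathrm{Reg}_T\ge cT/(1+b)$ on some loss sequence.
\end{theorem}

\paragraph{Combining the two terms.}
With constant delay $d\le T$, every algorithm has worst-case regret $\Omega(\sqrt{dT})=\Omega(\sqrt D)$~\cite{cesa}. Let $\eps\le1/100$ be polynomially small in $T$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, for every baseline the minimax regret of $\eps$-dominant algorithms, over instances with total delay at most $D$, is
\[
\widetilde\Theta\Big(\min\big\{T,\ \sqrt{T/\delta}+\sqrt D\big\}\Big).
\]

\paragraph{Takeaway.}
The randomness that lets a bandit learner evaluate its alternatives is also enough to absorb the risk of trying them. Some questions remain. The first term of our regret has a factor $\log^{5/2}(1/\eps)$ in the upper bound and $\log^{1/2}(1/\eps)$ in the lower bound. The constants are large, and we make no empirical claims. Environments and baselines that react to the learner's actions are outside our model.

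\appendix
\section{Related Work}

\subsection{Constant Regret to a Baseline}
The full-information theory includes~\cite{evendar,kapralov,sani,compass}. Lattimore~\cite{lattimore} showed that bandit feedback rules out constant regret to a single arm together with sublinear regret to the others. Randomized baselines were treated in~\cite{muller}, with delays in~\cite{prudent}, and for semi-bandits in~\cite{three}. These safety guarantees all average over the learner's draws. Conservative bandits~\cite{wu} have high-probability guarantees, but allow the learner to give up a fixed fraction of the baseline's reward.

\subsection{Stochastic Dominance and Background Risk}
The link between monotone couplings and monotone functionals of a process is classical~\cite{kamae}. Economists have shown that independent background noise can turn an advantage in the mean into first-order dominance~\cite{pomatto,mu}. This is the closest precedent for our use of the baseline's randomness. Those results concern a single gamble with a known law. Here the advantage must be learned, an adversary may reverse it, and the ordering must hold along the whole path. The exponent $\lambda$ in our lower bounds is the reciprocal of the Aumann--Serrano riskiness~\cite{aumann} of the risky arm. Sequential tests for dominance are developed in~\cite{arnold}.

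\subsection{Delayed Adversarial Bandits}
Without a safety requirement, the cost of delay is additive~\cite{cesa,zimmert}. Gy\"orgy and Joulani~\cite{gyorgy} gave high-probability bounds using implicit exploration~\cite{neu}. Lemma~\ref{lem:est}(a) adapts their approach. We prove it in full because we need expert advice and data collected by another policy.

\section{Deferred Proofs}\label{app:proofs}

Throughout, $H\ge T/\delta\ge2T$ and $R\ge16\sqrt{H(\iota^3+\ln N)}$.

\subsection{Proof of Lemma~\ref{lem:stage} (Delay Budget)}
\intuition{A large backlog takes time to build, and it uses up the budget while it builds.}

A stage has $\dd_t=0$ in its first round, so it is nonempty. Round $r$ is counted in at most $d_r$ of the numbers $\dd_t$. A budget is therefore doubled only if it is less than $D$, and the last budget is at most $\max\{T/\delta,2D\}$. Summing the geometric series gives the first claim.

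The bound $\sum_t\dd_t\le H$ is enforced by the algorithm. If $\dd_t=m$, then the $j$-th oldest of the $m$ pending rounds was played while at least $j-1$ rounds were pending. Hence $m(m+1)/2\le H$, and $m+1\le3\sqrt H$. \qed

\subsection{Proof of Lemma~\ref{lem:est} (Estimates on an Interval)}
\intuition{We reveal the randomness of each round when its feedback is processed. In that order, the usual supermartingales for exponential weights apply.}

Write $\bar\iota=\iota+\ln N$, so that $\bar\iota/\eta=\eta H=\sqrt{H\bar\iota}$.

\paragraph{Step 1: Two moment bounds.}
Fix a round and drop its index. For every $\xi\ge0$ with $\sum_a\xi(a)\le1$,
\begin{align}
\E e^{\eta\ip\xi{\hat\ell}}&\le1+\eta\ip\xi\ell,\label{eq:up}\\
\E e^{-\eta\ip\xi{\hat\ell}}&\le1-\eta\ip\xi\ell+2\eta^2\sum_a\frac{\xi(a)}{q(a)+2\eta}.\label{eq:down}
\end{align}
The left sides are convex in $\xi$ and the right sides are affine. It suffices to check $\xi=0$, which is trivial, and the unit vector of an arm $a$. Put $v=\eta\ell(a)/(q(a)+\eta)$. The expectations equal $1+q(a)(e^{\pm v}-1)$. If $q(a)>0$, then $v<1$ and $e^v-1\le v/(1-v)\le\eta\ell(a)/q(a)$, which gives \eqref{eq:up}. If $q(a)=0$, then \eqref{eq:up} is trivial. For \eqref{eq:down}, use $1-e^{-v}\ge v/(1+v)\ge\eta\ell(a)/(q(a)+2\eta)$.

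\paragraph{Step 2: The order of processing.}
Let $\tau_t=\min\{t+d_t,n\}$. Process the rounds of $[s,n]$ in increasing order of $\tau_t$, breaking ties by index. Generate each $O_t$ from $q_t$ and an independent seed, and reveal the seeds in this order. The vector $w_t$ depends only on rounds $r$ with $r+d_r<t$. So, just before round $r$ is processed, $w_t$ is known for every $t\le\tau_r$. In particular $q_r$ is known, and \eqref{eq:up}--\eqref{eq:down} hold conditionally.

Let $\Phi=\sum_i\exp(-\eta\sum_r\ip{\pi^i_r}{\hat\ell_r})$, where $r$ runs over the rounds processed so far. Let $\tilde w_t$ be the corresponding normalized weights just before $t$ is processed, and put $z_t(i)=\min\{w_t(i),\tilde w_t(i)\}$.

\paragraph{Step 3: Regret of the clipped weights.}
Processing $t$ multiplies $\Phi$ by
\[
\sum_i\tilde w_t(i)e^{-\eta\ip{\pi_t^i}{\hat\ell_t}}\le\sum_i(\tilde w_t(i)-z_t(i))+\sum_iz_t(i)e^{-\eta\ip{\pi_t^i}{\hat\ell_t}} .
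\]
We have $\sum_iz_t(i)\pi_t^i\le y_t$. Also $\sum_ay_t(a)/(q_t(a)+2\eta)\le2/\delta$, because $q_t\ge\delta/2$ in guarded mode, while $q_t=y_t$ and $A\le1/\delta$ in free mode. By \eqref{eq:down}, the conditional mean of the multiplier is at most
\[
\exp\Big(-\eta\sum_iz_t(i)\ip{\pi^i_t}{\ell_t}+4\eta^2/\delta\Big).
\]
Initially $\Phi=N$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\beta$,
\[
\sum_t\sum_iz_t(i)\ip{\pi^i_t}{\ell_t}\le\min_i\sum_t\ip{\pi^i_t}{\hat\ell_t}+\bar\iota/\eta+4\eta H .
\]
By \eqref{eq:up} and a union bound, with probability at least $1-\beta$ we also have $\sum_t\ip{\pi_t^i}{\hat\ell_t-\ell_t}\le\bar\iota/\eta$ for all $i$.

\paragraph{Step 4: The clipped mass.}
Let $W_t$ be the set of rounds $r$ processed before $t$ with $r+d_r\ge t$. These are the rounds used by $\tilde w_t$ and not by $w_t$. The estimates are nonnegative, so $\tilde w_t(i)\ge w_t(i)(1-\eta\sum_{r\in W_t}\ip{\pi_r^i}{\hat\ell_r})$. Hence
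\[
\sum_t\sum_i(w_t(i)-z_t(i))\le\eta\sum_r\ip{\zeta_r}{\hat\ell_r},\qquad\zeta_r=\sum_{t:\,r\in W_t}\sum_iw_t(i)\pi_r^i .
\]
If $r\in W_t$, then $t\le\tau_r\le t+d_t$. So $\zeta_r$ is known before $r$ is processed, and its total mass $\sigma_r=|\{t:r\in W_t\}|$ is at most $\dd_{\tau_r}+1\le3\sqrt H$.

Each unordered pair $\{r,t\}$ is counted at most once in $\sum_r\sigma_r$. When it is counted, its earlier round is still pending as the later one is played. Thus $\sum_r\sigma_r\le\sum_t\dd_t\le H$. Apply \eqref{eq:up} with $\xi=\zeta_r/(3\sqrt H)$, and then Markov's inequality. With probability at least $1-\beta$,
\[
\eta\sum_r\ip{\zeta_r}{\hat\ell_r}\le\eta H+3\iota\sqrt H .
\]
Adding this to Step 3 bounds the sum in (a) by $7\sqrt{H\bar\iota}+3\iota\sqrt H\le R$.

\paragraph{Step 5: Parts (b) and (c).}
In guarded mode the $\hat\ell_t$ are independent. The set $I=\{t\in[s,n]:t+d_t\le n\}$ is deterministic. By \eqref{eq:up}, \eqref{eq:down} and $q_t\ge\delta/2$, with probability at least $1-2\beta$, for all $i$,
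\[
-5\sqrt{H\bar\iota}\le\widehat L_n^i-\sum_{t\in I}\ip{\pi_t^i}{\ell_t}\le\sqrt{H\bar\iota}.
\]
At most $\dd_n+1\le3\sqrt H$ rounds of $[s,n]$ lie outside $I$, and each changes the true gap by at most $1$. The total discrepancy is at most $6\sqrt{H\bar\iota}+3\sqrt H\le R$, which proves (b).

In the ordinary time order, the terms in (c) are martingale differences bounded by $1$. Azuma's inequality and $\sqrt{2T\iota}\le R$ give (c). \qed

\subsection{Proof of Lemma~\ref{lem:phase} (One Phase)}
\intuition{The two loss sequences have nearly the same standard deviation in each round. Driven by the same Gaussians, they differ by little more than their means.}

\paragraph{Step 1: The means.}
Let the phase start at $s$, and let $G_n=\sum_{t=s}^n(1-m_t)g_t$ be the sum of $g_t$ over its trial rounds up to $n$. Lemma~\ref{lem:est}(c) gives $G_n\ge\frac12(\sum_{t=s}^ng_t-R)$. Part (a) with $i=1$ gives $\sum_{t=s}^n g_t\ge-R$. So $G_n\ge-R$ throughout the phase.

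Suppose the phase is completed at $n$. By (b), some $i$ has $\sum_{t=s}^n\ip{x_t^c-\pi^i_t}{\ell_t}>20R$. By (a), $\sum_{t=s}^n g_t>19R$. So $G_n>9R$.

\paragraph{Step 2: The variances.}
In a trial round $t$, let $v_t$ and $v_t'$ be the variances of the loss under $P$ and $Q$. Put
\[
\omega_t=\sum_ay_t(a)\big(\ell_t(a)-\ip{x_t^c}{\ell_t}\big)^2 .
\]
Jensen's inequality gives $g_t^2\le\omega_t$. Since $y_t\le x_t^c/\delta$, both $\omega_t$ and $v_t$ are at most $\min\{1,v_t/\delta\}\le\sqrt{v_t/\delta}$. Now
\[
v_t'=(1-\alpha)v_t+\alpha\omega_t-\alpha^2g_t^2,
\]
so $-\alpha v_t\le v_t'-v_t\le\alpha\omega_t$. If $v_t=0$, then $v_t'=0$. Otherwise divide by $\sqrt{v_t}$. In both cases,
\begin{equation}\label{eq:sd}
\big|\sqrt{v'_t}-\sqrt{v_t}\big|\le\alpha/\sqrt\delta .
\end{equation}
For a completed phase, summing $|g_t|\le\sqrt{v_t/\delta}$ over trial rounds gives $9R\le\sqrt{T\sum_tv_t/\delta}$. This is the variance claim.

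\paragraph{Step 3: The coupling.}
Apply Theorem~\ref{thm:kmt} to the centered losses under $Q$, and separately under $P$. Draw one standard Gaussian sequence $Z$. Then draw $X\sim Q$ and $Y\sim P$ from their conditional laws given $Z$ in the two couplings. Since $1+\sqrt T/2\le e^\iota$, Markov's inequality shows that each approximation error is at most $4\iota/c_*\le c_0\iota/4$, except with probability $\beta$.

By \eqref{eq:sd} and the Gaussian maximal inequality, all partial sums of $(\sqrt{v_t}-\sqrt{v'_t})Z_t$ are at least $-\alpha\sqrt{2T\iota/\delta}\ge-\alpha R/2$, except with probability $\beta$. Finally, $c_0\iota\le u\le\alpha R$. So with probability at least $1-3\beta$, for all $n$, the sum over trial rounds satisfies
\[
\sum_{t\le n}(Y_t-X_t)\ge\alpha G_n-c_0\iota/2-\alpha R/2\ge\alpha(G_n-R).
\]
Step 1 now gives the stated dip and margins. \qed

\subsection{Proof of Lemma~\ref{lem:share} (Sharing a Lead)}
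\intuition{When the variance is large, a slight exponential tilt raises the total loss by about $2b$ and at most doubles the probability of a typical run. We move mass up along this tilt to get $P^+$, and half as much mass down to get $P^-$.}

\paragraph{Step 1: The tilt.}
Let $X\sim P$, $S=\sum_t(X_t-\E X_t)$ and $\psi(\theta)=\ln\E e^{\theta S}$. For $0\le\theta\le1/2$, the tilted law of each coordinate has density in $[e^{-\theta},e^\theta]\subset[1/2,2]$. A variance is a minimum of mean squared deviations, so $V/2\le\psi''(\theta)\le2V$. Therefore
\[
\psi'(\theta)\ge V\theta/2,\qquad0\le\psi(\theta)\le V\theta^2 .
\]
Since $4b/V\le1/2$, there is $\lambda\in(0,4b/V]$ with $\psi'(\lambda)=2b$.

Let $f=e^{\lambda S-\psi(\lambda)}$, and let $X^+$ have the product law $fP$. Tilting makes each coordinate stochastically larger. Couple the coordinates independently so that $X_t^+\ge X_t$. Then $\xi=\sum_t(X^+_t-X_t)$ is a sum of independent variables in $[0,1]$, with mean $2b$. Chernoff's bounds give
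\[
\PP(\xi<b)\le e^{-b/4}\le\beta,\qquad\PP(\xi>4b)\le e^{-2b/3}\le\beta .
\]
Take $m=4\iota$. Then $m\lambda\le1/2$ and $Vm^2\lambda^2\le256b^2\iota^2/V\le\iota$. Hence
\[
\PP\big(f(X^+)>2\big)\le2^{1-m}\,\E f(X)^m\le2^{1-m}e^{\psi(m\lambda)}\le2^{1-4\iota}e^{\iota}\le\beta .
\]

\paragraph{Step 2: The split.}
Let $E=\{b\le\xi\le4b,\ f(X^+)\le2\}$, so that $\PP(E)\ge1-3\beta$. Define the measures $\nu_0=\PP(X\in\cdot\,,E)$ and $\nu_1=\PP(X^+\in\cdot\,,E)$. They have equal mass, and $\nu_0\le P$ and $\nu_1\le2P$. Thus
\[
P^+=P-\nu_0+\nu_1,\qquad P^-=P-\tfrac12\nu_1+\tfrac12\nu_0
\]
are probability laws, and $\frac13P^++\frac23P^-=P$.

To couple $P$ with $P^+$, pair $X$ with $X^+$ on $E$ and with itself off $E$. This has dip $0$, and margin $b$ on $E$. To couple $P$ with $P^-$, put the mass $P-\frac12\nu_1$ on the diagonal and add one half of the measure $\PP((X^+,X)\in\cdot\,,E)$. All partial sums of the difference are then at least $-4b$. \qed

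\subsection{Proof of Lemma~\ref{lem:lottery} (Lottery Induction)}
\intuition{In the first phase of a pair, the old tickets earn a lead. In the second, they spend part of it on the new tickets.}

For $j=0$ the error exceeds $1$, so there is nothing to prove. Assume the claim for some $j<M$, and suppose that phases $2j+1$ and $2j+2$ are also completed. Let $Q',Q''$ be the laws of their trial losses at rate $\alpha_*$, and let $P',P''$ be the baseline's laws.

Given $U\le p_{j+1}$, we have $U\le p_j$ with probability $2/3$. Otherwise the learner has had rate zero in all phases so far. Therefore
\begin{equation}\label{eq:mu}
\mu_{j+1}=\tfrac23\,\mu_j\otimes Q'\otimes Q''+\tfrac13\,P_j\otimes P'\otimes P'' .
\end{equation}
Apply Lemma~\ref{lem:share} to $P''$ with $b=2u$. Its hypotheses hold: $b\ge2c_0\iota\ge4\iota$, and by Lemma~\ref{lem:phase},
\[
V\ge81\delta R^2/T\ge5184\,c_0^2\iota^3\ge256\,(4c_0\iota)^2\iota\ge256\,b^2\iota .
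\]
We obtain
\begin{equation}\label{eq:P}
P_{j+1}=\tfrac23\,P_j\otimes P'\otimes P^-+\tfrac13\,P_j\otimes P'\otimes P^+ .
\end{equation}
We compare \eqref{eq:mu} and \eqref{eq:P} term by term. For the first terms, the induction hypothesis, Lemma~\ref{lem:phase} and composition give
\[
\mu_j\lead{0,\;2u,\;\gamma_j}P_j,\qquad Q'\lead{2u,\;8u,\;3\beta}P',\qquad Q''\lead{10u,\;0,\;3\beta}P^- .
\]
Their concatenation has dip $0$, margin $10u$ and error $\gamma_j+6\beta$. For the second terms, use the identity coupling on $P_j\otimes P'$, followed by $P''\lead{0,\,2u,\,3\beta}P^+$. Mixing gives dip $0$, margin $2u$ and error $\frac23(\gamma_j+6\beta)+\beta=\gamma_{j+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Dominance and Regret)}
\intuition{After the lottery, each completed phase earns enough to cover the dip of the next. The regret is small because a guarded phase ends as soon as the baseline is clearly suboptimal.}

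\paragraph{Part 1: Dominance.}
The stages are deterministic intervals, and the learner's runs in different stages are independent. By concatenation, it suffices to obtain dip $0$ and error $20T^2\beta$ in each stage, since $20T^3\beta=\eps$.

Fix a stage. Realize the baseline as follows. It plays $B_t$ in the audit rounds of guarded phases, and a fresh draw from $x_t^c$ in every other round. Whether $t$ lies in a guarded phase is decided by the entries of $\mathcal G$ before $t$, and $m_t$ is independent of $B_t$. So this player has conditional law $x_t^c$ in every round, as required.

Now condition on $\mathcal G$. The phase boundaries, and the vectors $y_t$ in guarded phases, are then fixed. They depend neither on $U$ nor on the trial outcomes. The two players have equal losses in audit rounds, so we ignore these rounds. In all other rounds the baseline's losses are independent. It remains to couple the two conditional laws. If $\mathcal G$ is not good, use any coupling. Otherwise, let $j\le M$ be the largest index such that phases $1,\dots,2j$ are completed.

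\emph{Case A: $j<M$.} Given $U>p_j$, the learner has rate zero for the whole stage, and we use the identity coupling. Given $U\le p_j$, start from Lemma~\ref{lem:lottery} and append the at most two remaining phases using Lemma~\ref{lem:phase}. Each has dip $2u$. The margin before the first is $2u$. If there is a second, then the first was completed and the margin is $10u$. So the overall dip is $0$. After mixing, the error is at most $p_j(\gamma_j+6\beta)\le p_0+21\beta\le22\beta$.

\emph{Case B: $j=M$.} Here $p_M=1$. Lemma~\ref{lem:lottery} gives dip $0$, margin $2\alpha_*R$ and error $16\beta$. We claim that each later phase, of rate $\alpha$, starts with dip $0$ and margin $2\alpha R$. This holds for phase $2M+1$. If it holds for a guarded phase, Lemma~\ref{lem:phase} keeps the dip at $0$. If that phase is completed, the margin becomes $10\alpha R\ge2(2\alpha)R$, which proves the claim. These phases add error at most $3T\beta$.

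If the free phase is reached, it starts with margin $2R$. Its first round is fixed by $\mathcal G$, and it uses fresh randomness. Let the two players act independently in it. By Lemma~\ref{lem:est}(a) with $i=1$, all partial sums of $g_t$ in this phase are at least $-R$, except with probability $3T\beta$. The variables $\ell_t(A_t^c)-\ell_t(A_t)-g_t$ are martingale differences, each with conditional range at most $2$. By the maximal Azuma--Hoeffding inequality, their partial sums are at least $-\sqrt{2T\iota}\ge-R$, except with probability $\beta$. So the free phase has dip $2R$, and the overall dip stays $0$.

In both cases the error of the stage, including the chance that $\mathcal G$ is not good, is at most $(6T^2+6T+22)\beta\le20T^2\beta$.

\paragraph{Part 2: Regret.}
Let $x_t$ be the law of $A_t$ given the past, including the current ticket. In guarded phase $k$ it equals $(1-\alpha_k/2)x_t^c+(\alpha_k/2)y_t$. In the free phase it equals $y_t$. Suppose that $\mathcal G$ is good in every stage, and that Lemma~\ref{lem:est}(a) holds for every free phase. Fix a policy $i$.

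In a guarded phase $[s,n]$ with $n>s$, the restart test failed at $n-1$. Lemma~\ref{lem:est}(b) then gives $\sum_{t=s}^n\ip{x_t^c-\pi^i_t}{\ell_t}\le22R+1$. This bound is trivial if $n=s$. Together with (a), every phase contributes at most $23R$ to $\sum_t\ip{x_t-\pi_t^i}{\ell_t}$.

A stage with $R\ge T$ contributes at most $T\le R$. A stage with $R<T$ has $J\le\log_2T$, so it has $2M+J+1=O(\iota)$ phases. Every stage therefore contributes $O(\iota R)$. By Lemma~\ref{lem:stage}, the total is
\[
O\Big(\iota\sqrt{(T/\delta+D)(\iota^3+\ln N)}\Big).
\]
Azuma's inequality bounds $L_T-\sum_t\ip{x_t}{\ell_t}$ by $\sqrt{2T\iota}$, except with probability $\beta$. The total failure probability is at most $T(6T^2+3T)\beta+\beta\le\eps$. The failure event adds at most $\eps T\le1$ to the expectation. \qed

\section{Lower Bound}\label{app:lower}

Every algorithm has worst-case expected regret $\Omega(\sqrt T)$. To see this, give one arm independent fair $\{0,1\}$ losses and give the others loss $1/2$. We use this bound whenever the target is $O(\sqrt T)$.

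\paragraph{The instance.}
Let $j$ be an arm with $x^c(j)=\delta\le1/2$, and fix $\lambda\in(0,1]$. All other arms have loss $1/2$. The losses of arm $j$ are independent Bernoulli variables with mean $1/(1+e^{\lambda/2})=1/2-\Delta$. Then
\[
\Delta=\tfrac12\tanh(\lambda/4)\in[\lambda/9,\ \lambda/8],\qquad\E e^{\lambda(\ell_t(j)-1/2)}=1 .
\]
Put $Y_n=L_n-n/2$ and $Y_n^c=L^c_n-n/2$. Arms are chosen before $\ell_t$ is revealed, so $e^{\lambda Y_n}$ and $e^{\lambda Y^c_n}$ are martingales, each under its own law. Given a coupling for each loss sequence, we average over the sequence. Write $\Lambda=L_T^c-L_T$ for the final lead.

\begin{lemma}[A small lead means large regret]\label{lem:small}
Suppose $\lambda\ge200/\sqrt T$, and $\PP(\Lambda\le3/\lambda)\ge1/2$ under some coupling. Then $\E\,\mathrm{Reg}_T\ge\lambda T/96$ on some loss sequence.
\end{lemma}

\begin{proof}
Let $K$ be the number of times the learner plays $j$. It is determined by the loss path. The variables $Y_T+\Delta K$ and $Y_T^c+\Delta\delta T$ are centered, with variance at most $T/4$. By Chebyshev's inequality, each exceeds $2\sqrt T$ in absolute value with probability at most $1/16$. So with probability at least $3/8$,
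\[
\Delta K\le\Lambda-Y_T^c+2\sqrt T\le3/\lambda+\Delta T/2+4\sqrt T\le3\Delta T/4 .
\]
The last step uses $\Delta T/4\ge\lambda T/36\ge5\sqrt T$ and $3/\lambda\le\sqrt T$. The expected regret to arm $j$ is $\Delta\,\E[T-K]\ge\frac38\cdot\frac{\Delta T}4\ge\lambda T/96$. Some loss sequence attains at least this average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\intuition{An operator with exponential utility and risk aversion $\lambda$ is indifferent between all strategies on this instance. A learner that is never behind therefore cannot be far ahead either.}

A $0$-dominant algorithm is $\eps$-dominant for every $\eps>0$, so we may assume $\eps>0$. Set
\[
\kappa=\ln(1/\eps),\qquad\theta=\min\{1,\sqrt{\kappa/(\delta T)}\},\qquad\lambda=\theta/8,\qquad h=2\kappa/\theta .
\]
We must prove regret $\Omega(\lambda T)$, and we may assume $\lambda\ge200/\sqrt T$.

The increments $\xi$ of $Y^c$ are independent, with $|\xi|\le1/2$, $|\E\xi|\le\delta\lambda/8$ and $\E\xi^2=\delta/4$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\E e^{\pm\theta\xi}\le e^{\delta\theta^2/2}$. Ville's inequality gives
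\[
\PP\big(\max_n|Y_n^c|\ge h\big)\le2e^{-\theta h+\delta\theta^2T/2}\le2\eps .
\]
Let $E$ be the event that $Y_n\le Y^c_n$ and $|Y_n^c|<h$ for all $n$. Under the dominance coupling, $\PP(E)\ge1-3\eps$.

Let $\tau$ be the first time that $Y_n\ge h$. Then $Y_{T\wedge\tau}\le h+1/2$ always, and $\tau>T$ on $E$. By optional stopping,
\[
1=\E e^{\lambda Y_{T\wedge\tau}}\le\E[e^{\lambda Y_T};E]+3\eps e^{\lambda(h+1/2)} .
\]
Also $\E[e^{\lambda Y_T^c};E]\le1$. On $E$ we have $\Lambda\ge0$ and $Y_T^c>-h$. Subtracting, and using $\lambda h=\kappa/4$,
\[
\E\big[1-e^{-\lambda\Lambda};E\big]\le3\eps e^{2\lambda h+\lambda/2}\le4\sqrt\eps .
\]
Hence $\PP(\Lambda>3/\lambda)\le3\eps+4\sqrt\eps/(1-e^{-3})\le1/2$. Lemma~\ref{lem:small} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:causal}}
\intuition{Under an online coupling, each disagreement with the baseline is a bet of fixed size. A player with capital $b$ cannot safely exploit an edge much smaller than $1/b$.}

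Take $\lambda=1/(10(1+b))$. We may again assume $\lambda\ge200/\sqrt T$. Let $W_n=L_n-L_n^c$. Given the past and both arms, the increment of $W$ is $0$, or $\ell_t(j)-1/2$, or $1/2-\ell_t(j)$. Its exponential moment at $\lambda$ equals $1$ in the first two cases, and is at least $1$ in the third by Jensen's inequality. So $e^{\lambda W_n}$ is a submartingale.

Let $\tau$ be the first time that $W_n>b$, and put $p=\PP(W_{T\wedge\tau}\ge-3/\lambda)$. Since $W_{T\wedge\tau}\le b+1/2$,
\[
1\le\E e^{\lambda W_{T\wedge\tau}}\le e^{1/10}p+e^{-3}(1-p),
\]
so $p\ge3/4$. By hypothesis, $\PP(\tau\le T)\le1/4$. Thus $\Lambda=-W_T\le3/\lambda$ with probability at least $1/2$, and Lemma~\ref{lem:small} applies. \qed

\end{document}
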